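\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}

\title{Short Convergence Proofs for Hessian-driven Damping in Strongly Quasiconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Hadjisavvas, Lara, Marcavillaca and Vuong proved that the inertial system with Hessian-driven damping converges exponentially on strongly quasiconvex functions, and that its Heavy Ball and Nesterov discretizations converge linearly. We give short, self-contained proofs of all three theorems, with no loss in the parameter ranges or in the rates. In continuous time, the proof consists of one velocity-free inequality and one completed square. For each algorithm, we choose an energy that contracts in a single chain of inequalities. The Heavy Ball argument also covers a larger set of parameters.

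\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Hessian-driven damping; Lyapunov functions; Heavy Ball method; Nesterov method; Linear convergence.}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
 \min_{x \in \R^n} h(x),
\end{equation}
where $h:\R^n\to\R$ is differentiable and strongly quasiconvex in the sense of Polyak \cite{P}. Such a function has exactly one minimizer, although it need not be convex.

One way to approach the minimizer is to follow a damped trajectory. Alvarez, Attouch, Bolte and Redont \cite{AABR} added a curvature-dependent friction to the Heavy Ball system of \cite{P2}, which gives
\begin{equation}\label{ode}
 \ddot{x}(t) + \alpha \dot{x}(t) + \beta \nabla^2 h(x(t)) \dot{x}(t) + \nabla h(x(t)) = 0,
 \quad x(0)=x_0,\quad \dot x(0)=v_0 .
\end{equation}
Exponential convergence was obtained in \cite[Theorem 7]{ACFR} for strongly convex $h$, and in \cite{LMV} for strongly quasiconvex $h$ with $\beta=0$. The main result of Hadjisavvas, Lara, Marcavillaca and Vuong \cite[Theorem 5]{HLMV} is an explicit exponential bound for strongly quasiconvex $h$ with $\beta>0$. It has two discrete counterparts, \cite[Theorems 13 and 17]{HLMV}. With the extrapolated point
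\begin{equation}\label{extra}
 y_k = x_k + \alpha (x_k - x_{k-1}) - \theta \bigl( \nabla h(x_k) - \nabla h(x_{k-1}) \bigr),
\end{equation}
they assert the linear convergence of the following algorithms:
\begin{itemize}
\item \textit{Heavy Ball method with Hessian correction}:
\begin{equation}\label{hb}
 x_{k+1} = y_k - \beta \nabla h(x_k);
\end{equation}
\item \textit{Nesterov method with Hessian correction}:
\begin{equation}\label{nes}
 x_{k+1} = y_k - \beta \nabla h(y_k).
\end{equation}
\end{itemize}

We know of no proofs of these three statements other than the original ones. Gao, Sun and He \cite{GSH} carried the continuous-time computation of \cite{HLMV} over to implicit Hessian damping. Nonconvex Hessian-damped dynamics are also studied in \cite{AMT,MFO}, under \L ojasiewicz-type hypotheses and with different conclusions.

In this paper we prove the three theorems from the definition of strong quasiconvexity. In each case, the longest part of the original argument becomes unnecessary.
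\begin{itemize}
\item For \eqref{ode}, the proof in \cite{HLMV} expands a quadratic form in position, velocity and gradient, and then examines its six coefficients. We use the same energy, but isolate an inequality that does not involve the velocity. Inserted into the derivative of the energy, it completes a square and ends the proof.
\item For \eqref{hb}, the proof in \cite{HLMV} first shows that an energy decreases. It then solves the recursion backwards, twice, to compare the energy with its decrement. We choose the weights of the energy according to the desired rate, so no backward estimate is needed.
\item For \eqref{nes}, the proof in \cite{HLMV} uses a refined estimate for the gradient step and a lower bound for $\|x_{k+1}-y_k\|^2$. We use an energy made of norms instead of squared norms. The usual estimate for the gradient step and the triangle inequality then suffice.
\end{itemize}

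Section \ref{sec:2} derives the properties of $h$ that we need. Section \ref{sec:3} treats the dynamical system and Section \ref{sec:4} the two algorithms. Section \ref{sec:5} contains concluding remarks.

\section{Preliminaries}\label{sec:2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A function $h:\R^n\to\R$ is \emph{strongly quasiconvex with modulus $\gamma>0$} when, for all $x,y\in\R^n$ and $t\in[0,1]$,
\begin{equation}\label{sqc}
 h(x+t(y-x)) \le \max\{h(x),h(y)\} - t(1-t)\frac{\gamma}{2}\|x-y\|^2 .
\end{equation}
It is \emph{$L$-smooth} when it is differentiable and $\nabla h$ is $L$-Lipschitz. In that case, integrating $\nabla h$ along a segment gives the descent inequality
\begin{equation}\label{descent}
 h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2, \quad \forall~x,y\in\R^n .
\end{equation}
As in \cite{HLMV}, linear convergence means that the error is $\mathcal O(q^k)$ for some $q\in\,]0,1[$.

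The facts in the next lemma are known (see \cite[Section 2]{HLMV} for their sources, and \cite[Section 3]{LMV}). We include their standard proofs for completeness.

\begin{lemma}\label{lem}
Let $h$ be differentiable and strongly quasiconvex with modulus $\gamma>0$. Then $h$ has a unique minimizer $\xb$. With $h^*:=h(\xb)$, every $x\in\R^n$ satisfies
\begin{align}
 \langle\nabla h(x),x-\xb\rangle&\ge\frac\gamma2\|x-\xb\|^2, \label{secant}\\
 h(x)-h^*&\ge\frac\gamma4\|x-\xb\|^2. \label{growth}
\end{align}
If $h$ is also $L$-smooth, then $\gamma\le 2L$ and
\begin{equation}\label{smooth}
 \|\nabla h(x)\|\le L\|x-\xb\|,\qquad
 h(x)-h^*\le\frac L2\|x-\xb\|^2\le\frac{2L}{\gamma^2}\|\nabla h(x)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $h(y)\le h(x)$. Subtract $h(x)$ in \eqref{sqc}, divide by $t$ and let $t\downarrow0$ to get
\[
 \langle\nabla h(x),x-y\rangle\ge\frac\gamma2\|x-y\|^2,
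 \qquad\text{hence}\qquad \|x-y\|\le\frac2\gamma\|\nabla h(x)\| .
\]
The second inequality shows that $\{y: h(y)\le h(x)\}$ is bounded, so a minimizer $\xb$ exists. Taking $x=\xb$ shows that it is unique, and taking $y=\xb$ gives \eqref{secant}. By \eqref{secant}, the function $t\mapsto h(\xb+t(x-\xb))-\frac\gamma4t^2\|x-\xb\|^2$ has a nonnegative derivative on $]0,1]$, which gives \eqref{growth}.

If $h$ is $L$-smooth, then $\frac\gamma2\|x-\xb\|\le\|\nabla h(x)\|\le L\|x-\xb\|$, because $\nabla h(\xb)=0$. Together with \eqref{descent} based at $\xb$, this proves the remaining claims.
\end{proof}

\section{The Second-Order System with Hessian-Driven Damping}\label{sec:3}

A solution of \eqref{ode} is a $C^1$ curve $x:[0,+\infty[\,\to\R^n$ with the given initial values that is twice differentiable and satisfies the equation for $t>0$. Following \cite{HLMV}, we assume that for some $\kappa>0$,
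\begin{equation}\label{kappa}
 \langle\nabla h(x(t)),x(t)-\xb\rangle\ge\kappa\,\bigl(h(x(t))-h^*\bigr),\quad\forall~t>0 .
\end{equation}

\subsection{Exponential Convergence}

The next statement is \cite[Theorem 5]{HLMV}, with the case $\beta=0$ included.

\begin{theorem}\label{thm:ode}
Let $h$ be twice differentiable and strongly quasiconvex with modulus $\gamma>0$, and let $x$ be a solution of \eqref{ode} satisfying \eqref{kappa}. Suppose that
\[
 0<\alpha\le\sqrt{\frac{\gamma(\kappa+2)^2}{8\kappa}},\qquad
 0\le\beta\le\frac{\kappa+2}{\kappa\alpha}.
\]
Set $\lambda:=\frac{2\alpha}{\kappa+2}$ and
$\mathcal C:=h(x_0)-h^*+\frac12\|\lambda(x_0-\xb)+v_0+\beta\nabla h(x_0)\|^2$. Then
\begin{equation}\label{rate}
 \frac\gamma4\|x(t)-\xb\|^2\le h(x(t))-h^*\le\mathcal C e^{-\frac{\lambda\kappa}{2}t},\quad\forall~t\ge0 .
\end{equation}
In particular, $x(t)\to\xb$ and $h(x(t))\to h^*$ exponentially.
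\end{theorem}

\begin{proof}
Put $r:=\lambda\kappa/2=\alpha-\lambda$. The upper bounds on $\alpha$ and $\beta$ say that $r\lambda\le\gamma/4$ and $r\beta\le1$. Along the trajectory, write
\[
 f:=h(x)-h^*,\qquad u:=x-\xb,\qquad g:=\nabla h(x),\qquad w:=\lambda u+\beta g .
\]
Then
\begin{equation}\label{static}
\begin{split}
 r\Bigl(f+\frac12\|w\|^2\Bigr)
 &\le rf+r\lambda^2\|u\|^2+r\beta^2\|g\|^2\\
 &\le\frac\lambda2\langle g,u\rangle+\frac\lambda2\langle g,u\rangle+\beta\|g\|^2=\langle g,w\rangle .
\end{split}
\end{equation}
The second inequality holds term by term: use \eqref{kappa} for the first term, $r\lambda\le\gamma/4$ and \eqref{secant} for the second, and $r\beta\le1$ for the third.

Equation \eqref{ode} reads $\frac{d}{dt}(\dot x+w)=-g-r\dot x$. By \eqref{static}, the energy $\mathcal E:=f+\frac12\|\dot x+w\|^2$ therefore satisfies
\begin{equation}\label{decay}
\begin{split}
 \dot{\mathcal E}&=-\langle g,w\rangle-r\langle\dot x+w,\dot x\rangle\\
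 &\le-r\Bigl(f+\frac12\|w\|^2+\langle w,\dot x\rangle+\|\dot x\|^2\Bigr)
 =-r\mathcal E-\frac r2\|\dot x\|^2 .
\end{split}
\end{equation}
So $e^{rt}\mathcal E(t)$ is nonincreasing, and $f(t)\le\mathcal E(t)\le\mathcal Ce^{-rt}$. The left inequality in \eqref{rate} is \eqref{growth}.
\end{proof}

\begin{remark}
The energy $\mathcal E$ is that of \cite{HLMV}, and for strongly convex functions it appears in \cite{ACFR}. Reading the Hessian term as a time derivative goes back to \cite{AABR}. Our contribution is the reduction to \eqref{static}, which contains every use of the geometry of $h$ in the decay estimate. The computation \eqref{decay} never splits $w$ into its two parts, so there are no mixed terms to collect.
\end{remark}

\subsection{Integral Estimates}

The spare term in \eqref{decay} also gives the estimates of \cite[Corollary 7]{HLMV}, without a second Lyapunov function.

\begin{corollary}
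In the setting of Theorem \ref{thm:ode}, let $r=\lambda\kappa/2$. Then
$\int_0^{\infty}e^{rs}\|\dot x(s)\|^2ds\le2\mathcal C/r$. If $\beta>0$, then for each real $c\ne r$,
\[
 \int_0^te^{cs}\bigl(\|\dot x(s)\|^2+\|\nabla h(x(s))\|^2\bigr)ds=\mathcal O\bigl(1+e^{(c-r)t}\bigr).
\]
\end{corollary}

\begin{proof}
By \eqref{decay}, $e^{rt}\mathcal E(t)+\frac r2\int_0^te^{rs}\|\dot x(s)\|^2ds$ is nonincreasing, which proves the first claim. Next, $\beta g=(\dot x+w)-\lambda u-\dot x$, and both $\|\dot x+w\|^2$ and $\|u\|^2$ are $\mathcal O(e^{-rs})$ at time $s$. Hence $\beta^2\|g\|^2\le3\|\dot x\|^2+\mathcal O(e^{-rs})$. Multiply by $e^{cs}$ and integrate. For the velocity term, use the first claim and $e^{cs}\le(1+e^{(c-r)t})e^{rs}$ on $[0,t]$.
\end{proof}

The three cases in \cite[Corollary 7]{HLMV} correspond to $c=\lambda$ (for $\kappa>2$ and for $1\le\kappa<2$) and to $c=\lambda\kappa$ (for $\kappa<1$).

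\section{Methods with Hessian Correction}\label{sec:4}

Throughout this section, $h$ is $L$-smooth and strongly quasiconvex with modulus $\gamma>0$. The parameters satisfy $\alpha,\theta\ge0$ and $\beta>0$, and the starting points $x_0,x_1$ are arbitrary. We abbreviate
\[
 f_k:=h(x_k)-h^*,\qquad g_k:=\nabla h(x_k),\qquad d_k:=x_k-x_{k-1}.
\]

\subsection{The Heavy Ball Method}

Put $s:=\theta+\beta$. The hypotheses of \cite[Theorem 13]{HLMV} are
\begin{equation}\label{hb:old}
 0\le\alpha<\frac{\sqrt2}{2},\quad 0\le\theta<\frac{\alpha}{L\sqrt3},\quad
 \beta>(\sqrt2-1)\theta,\quad 0<s\le\frac{1-2\alpha^2}{L}.
\end{equation}
They give $1-sL\ge2\alpha^2>0$ and $s^2>2\theta^2$, and therefore imply
\begin{equation}\label{hb:new}
 sL<1,\qquad\frac{\alpha^2}{1-sL}+\frac{\theta^2}{s^2}<1 .
\end{equation}
This weaker condition is all that we use.

\begin{theorem}\label{thm:hb}
Assume \eqref{hb:new}, and let $\{x_k\}_k$ be generated by \eqref{extra} and \eqref{hb}. Then $x_k\to\xb$ and $h(x_k)\to h^*$ linearly.
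\end{theorem}

\begin{proof}
Let $a:=1-sL$. By \eqref{hb:new} and continuity, every $\rho\in\,]0,1[$ close enough to $1$ satisfies
\begin{equation}\label{hb:rho}
 b:=s^2-(1-\rho)\frac{4sL}{\gamma^2}>0,\qquad\frac{\alpha^2}{a}+\frac{\theta^2}{b}\le\rho .
\end{equation}
Fix such a $\rho$ and define $V_k:=2sf_k+a\|d_k\|^2+b\|g_{k-1}\|^2$. The iteration reads $d_{k+1}+sg_k=\alpha d_k+\theta g_{k-1}$. Using in turn \eqref{descent}, \eqref{smooth} and the Cauchy--Schwarz inequality, we find
\begin{align*}
 V_{k+1}&\le2sf_k+2s\langle g_k,d_{k+1}\rangle+\|d_{k+1}\|^2+b\|g_k\|^2\\
 &=2sf_k-(s^2-b)\|g_k\|^2+\|d_{k+1}+sg_k\|^2\\
 &\le2s\rho f_k+\|\alpha d_k+\theta g_{k-1}\|^2\\
 &\le2s\rho f_k+\Bigl(\frac{\alpha^2}{a}+\frac{\theta^2}{b}\Bigr)\bigl(a\|d_k\|^2+b\|g_{k-1}\|^2\bigr)\le\rho V_k .
\end{align*}
With \eqref{growth}, this gives $\frac\gamma4\|x_k-\xb\|^2\le f_k\le\rho^{k-1}V_1/(2s)$ for all $k\ge1$.
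\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] For $\theta=0$, the first two terms of $V_k$ are, up to normalization, the Lyapunov function of Danilova, Kulakova and Polyak \cite{DKP}, who proved linear convergence under the Polyak--\L ojasiewicz inequality. The energy in \cite{HLMV} has the same three terms as $V_k$, with weights $2\alpha^2$ and $2\theta^2$ in place of $a$ and $b$. The restriction $\theta<\alpha/(L\sqrt3)$ comes from the backward estimates used there, and it disappears with them.

\item[$(ii)$] The rate of \cite[Corollary 14]{HLMV} is preserved. That rate is $1-\nu$, where
\[
 \nu=\frac{\min\{s^2-2\theta^2,\;a-2\alpha^2\}}{2s\sigma}
\]
for an explicit constant $\sigma>\max\{1/s,\,2L/\gamma^2\}$. Under \eqref{hb:old}, the choice $\rho=1-\nu$ gives $b>2\theta^2$ and, since $a\le1$, also $\alpha^2/a\le\frac12-\nu$. So \eqref{hb:rho} holds. At the endpoint $s=(1-2\alpha^2)/L$ allowed by \eqref{hb:old}, we have $\nu=0$, and the original computation yields no contraction. Theorem \ref{thm:hb} covers this endpoint as well.
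\end{itemize}
\end{remark}

\subsection{The Nesterov Method}

The next statement is \cite[Theorem 17]{HLMV}, together with the convergence factor $\mu_1(1+\epsilon)$ found there.

\begin{theorem}\label{thm:nes}
Let $\eta>1$ and $0<\beta<\frac{\gamma}{\eta L^2}$, and set
\[
 \mu_1:=\frac1{1+\beta(\gamma-\eta\beta L^2)},\qquad\mu_2:=\Bigl(1-\frac1\eta\Bigr)\mu_1 .
\]
Let $0<\epsilon<\frac1{\mu_1}-1$, and suppose that
\begin{equation}\label{nes:cond}
 \delta:=\alpha+\theta L\le
 \frac{\mu_1\mu_2(1+\epsilon)}{\mu_1\mu_2(1+\epsilon)+\mu_1+\frac{\mu_1}{\epsilon}+\mu_2}.
\end{equation}
If $\{x_k\}_k$ is generated by \eqref{extra} and \eqref{nes}, then $\|x_k-\xb\|^2$ and $h(x_k)-h^*$ are both $\mathcal O\bigl((\mu_1(1+\epsilon))^k\bigr)$. In particular, $x_k\to\xb$ and $h(x_k)\to h^*$ linearly.
\end{theorem}

\begin{proof}
Put $\tau:=\sqrt{\mu_1}$, $\rho:=\sqrt{\mu_1(1+\epsilon)}$ and $p:=\epsilon\mu_2$, so that $\tau<\rho<1$. The hypotheses imply
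\begin{equation}\label{nes:two}
 \tau+p\beta L\le\rho,\qquad(\rho+p)\delta\le\rho p .
\end{equation}
Indeed, $\gamma\le2L$ gives $\beta L\le2/\eta$, whence
\[
 p\beta L\le\epsilon\mu_1\,\frac2\eta\Bigl(1-\frac1\eta\Bigr)\le\frac{\epsilon\mu_1}2=\frac{\rho^2-\tau^2}{2}\le\rho-\tau .
\]
Also, the right side of \eqref{nes:cond} equals $(1+1/p+1/\rho^2)^{-1}$, which is at most $(1/p+1/\rho)^{-1}$.

By \eqref{secant} and \eqref{smooth}, the gradient step contracts towards $\xb$:
\begin{equation}\label{contract}
 \|x_{k+1}-\xb\|^2\le(1-\beta\gamma+\beta^2L^2)\|y_k-\xb\|^2\le\tau^2\|y_k-\xb\|^2 ,
\end{equation}
where the last step uses $\eta>1$ and $1-z\le1/(1+z)$ for $z=\beta(\gamma-\eta\beta L^2)$. Moreover, $\|x_{k+1}-y_k\|\le\beta L\|y_k-\xb\|$ by \eqref{smooth}, and $\|y_k-x_k\|\le\delta\|d_k\|$ by \eqref{extra}. For $W_k:=\|x_k-\xb\|+p\|d_k\|$, the triangle inequality and \eqref{nes:two} now give
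\begin{align*}
 W_{k+1}&\le(\tau+p\beta L)\|y_k-\xb\|+p\|y_k-x_k\|\\
 &\le\rho\|x_k-\xb\|+(\rho+p)\|y_k-x_k\|\le\rho W_k .
\end{align*}
Thus $\|x_k-\xb\|\le\rho^{k-1}W_1$, and $f_k\le\frac L2\rho^{2(k-1)}W_1^2$ by \eqref{smooth}.
\end{proof}

\begin{remark}
The first inequality in \eqref{contract} is the classical estimate for a gradient step. For strongly quasiconvex functions it is \cite[Proposition 19]{LMV}. Here it takes the place of \cite[Proposition 16]{HLMV}. For other linear convergence results on inertial iterations of maps that contract towards a fixed point, see \cite{MFP}.
\end{remark}

\section{Conclusions}\label{sec:5}

Each of the three convergence theorems of \cite{HLMV} follows from a direct contraction estimate for one energy. The proofs use strong quasiconvexity only through the existence of a minimizer satisfying \eqref{secant}, since the rest of Lemma \ref{lem} follows from that inequality. Theorems \ref{thm:ode}, \ref{thm:hb} and \ref{thm:nes} therefore remain true when strong quasiconvexity is replaced by \eqref{secant}, which is the restricted secant inequality of \cite{ZY} for a unique minimizer. A related extension of Heavy Ball and Nesterov convergence results, to strongly star quasiconvex functions, is given in \cite{KL}.

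\end{document}
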